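\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{df}{Definition}

\begin{document}

\title{Equilibrium for max-plus payoff via Brouwer's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider games with finitely many players, compact Hausdorff strategy spaces and continuous payoffs, in which expectations are max-plus integrals with respect to capacities. Radul proved that such a game has an equilibrium under uncertainty whose beliefs are tensor products of possibility capacities. We give a short proof of this theorem that needs no abstract convexity, no multimaps and no topology on the set of capacities. It rests on Brouwer's theorem for a cube and on compactness of the space of closed subsets of a compactum. The same argument proves Radul's second existence theorem for these games, on Nash min-equilibrium in possibility capacities.
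\end{abstract}

\maketitle

\section{Introduction}

Nash \cite{Na} obtained the equilibria of a finite game as the fixed points of an explicit continuous map of mixed strategies. His players describe one another by probability measures. When probabilities are not known precisely, one may use instead the non-additive measures, or capacities, of the decision theory of Gilboa \cite{Gil} and Schmeidler \cite{Sch}. Dow and Werlang \cite{DW} defined equilibrium under uncertainty for two players with such beliefs and Choquet payoffs, and Eichberger and Kelsey \cite{EK} treated $n$ players. Games in which the strategies themselves are capacities appear in the work of Kozhan and Zarichnyi \cite{KZ} and, for possibility capacities, of Hosni and Marchioni \cite{HM}.

For compact strategy spaces and continuous payoffs, Radul proved the existence of an equilibrium under uncertainty when expectations are Sugeno integrals \cite{R4}, t-normed integrals \cite{R5} or max-plus integrals \cite[Theorem 5]{R}. The last result is our subject. Its proof applies a Kakutani-type theorem for abstract convexities \cite{W} to a best response multimap on a product of spaces of possibility capacities. This requires compactness of those spaces, a normal convexity on them with connected convex sets, continuity of the tensor product, joint continuity of the expected payoff in the strategy and the capacity, and upper semicontinuity of the multimap. One can also deduce the result from \cite[Theorem 2]{R5} by exponentiating and rescaling the payoffs, but that theorem is proved by the same scheme.

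In this paper we prove \cite[Theorem 5]{R}, under its original hypotheses, without these ingredients. We describe a possibility capacity on $X$ by a closed subset of $X\times[0,1]$. The exponential of an expected payoff is then the maximum of a continuous function over such sets, so its continuity is immediate. By compactness, only finitely many deviations have to be excluded at a time, and this is done by one explicit map of a cube into itself. A change of sign gives the Nash min-equilibrium of \cite[Theorem 3]{R} as well.

The devices that we combine have known sources. Closed subsets of $X\times[0,1]$ are used to represent idempotent measures by Mazurenko, Sukhorukova and Zarichnyi \cite{MSZ} and in earlier work cited there. Reduction to finite dimensions through the finite intersection property is classical; see Fan \cite{Fan}. Our map of the cube is modeled on the variant of Nash's map due to Gul, Pearce and Stacchetti \cite{GPS}, with the maximum of the coordinates normalized instead of their sum. In a related direction, Allamigeon, Gaubert and Meunier \cite{AGM} construct tropical Nash equilibria of finite two-player games combinatorially.

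Section 2 contains the definitions and two elementary lemmas. The main theorem is proved in Section 3, and the theorem on Nash min-equilibrium in Section 4. Section 5 compares the argument with the original one.

\section{Capacities, max-plus integral and hyperspaces: preliminaries}

A compactum is a nonempty compact Hausdorff space, and $I=[0,1]$. The notions concerning capacities are those of \cite{R}.

\begin{df}
A {\it capacity} on a compactum $X$ is a monotone function $\nu$ from the closed subsets of $X$ to $I$, with $\nu(\emptyset)=0$ and $\nu(X)=1$, which is upper semicontinuous: if $\nu(F)<a\le1$, then $F$ has an open neighborhood all of whose compact subsets $K$ satisfy $\nu(K)<a$. It is a {\it possibility capacity} if $\nu(\bigcup_s F_s)=\sup_s\nu(F_s)$ for every family of closed sets with closed union.
\end{df}

We write $\Delta X$ for the set of possibility capacities on $X$. The value of a capacity on an open set $U$ is the supremum of its values on the compact subsets of $U$.

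\begin{df}
The {\it max-plus integral} of a continuous function $\varphi:X\to\R$ with respect to a capacity $\nu$ is
$$
\int_X^{\vee+}\varphi\,d\nu=\max_{s\in\R}\bigl(s+\ln\nu(\{\varphi\ge s\})\bigr),\qquad \ln0=-\infty .
$$
The {\it tensor product} of capacities $\nu_1$ on $X_1$ and $\nu_2$ on $X_2$ is given on closed sets $F\subset X_1\times X_2$ by
$$
\nu_1\otimes\nu_2(F)=\max\bigl\{a\in I\mid \nu_1(\{x\in X_1\mid\nu_2(F_x)\ge a\})\ge a\bigr\},
$$
where $F_x=\{y\in X_2\mid(x,y)\in F\}$. Products of more factors are formed by induction.
\end{df}

Let $HX$ be the hyperspace of all nonempty closed subsets of $X\times I$. It carries the Vietoris topology, generated by the sets $\{A\mid A\subset U\}$ and $\{A\mid A\cap U\ne\emptyset\}$ with $U$ open in $X\times I$. We use two classical theorems without proof.
\begin{itemize}
\item The nonempty closed subsets of a compactum form a compact space in the Vietoris topology (see \cite{Mi}). In particular, $HX$ is compact.
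\item Every continuous map of a finite-dimensional cube into itself has a fixed point (Brouwer).
\end{itemize}

The first lemma is a special case of Berge's maximum theorem \cite{Be}.

\begin{lemma}\label{max}
Let $T$ be a topological space, $X$ a compactum and $g:T\times X\times I\to\R$ a continuous function. Then $G(\tau,A)=\max_{(x,t)\in A}g(\tau,x,t)$ is continuous on $T\times HX$.
\end{lemma}

\begin{proof}
If $G(\tau,A)<a$, compactness of $A$ gives open sets $O\ni\tau$ and $U\supset A$ with $g<a$ on $O\times U$. Then $G(\tau',A')<a$ whenever $\tau'\in O$ and $A'\subset U$. If $G(\tau,A)>a$, there are an open set $O\ni\tau$ and an open set $U$ meeting $A$ with $g>a$ on $O\times U$. Then $G(\tau',A')>a$ whenever $\tau'\in O$ and $A'$ meets $U$.
\end{proof}

We think of $(x,t)\in X\times I$ as the point $x$ taken with weight $t$. Call $A\in HX$ {\it normalized} if it meets $X\times\{1\}$. For such $A$ and closed $F\subset X$ put
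$$
\mu_A(F)=\max\{t\mid(x,t)\in A,\ x\in F\},\qquad\max\emptyset=0 .
$$
For $0<a\le1$ let $A^a$ be the projection of $A\cap(X\times[a,1])$ to $X$. This set is compact, and
\begin{equation}\label{level}
\mu_A(F)\ge a\iff F\cap A^a\ne\emptyset .
\end{equation}
Hence $\mu_A$ is upper semicontinuous: if $\mu_A(F)<a$, take the neighborhood $X\setminus A^a$ of $F$. The other axioms are evident, so $\mu_A\in\Delta X$.

The next lemma evaluates tensor products and integrals. Its first formula is the usual minimum rule for joint possibility distributions (compare \cite{R6}).

\begin{lemma}\label{form}
Let $X_1,\dots,X_m$ be compacta with product $X$, let $A_j\in HX_j$ be normalized, and put $\mu=\mu_{A_1}\otimes\dots\otimes\mu_{A_m}$. Then for closed $F\subset X$ and continuous $\varphi:X\to\R$,
\begin{align}
\mu(F)&=\max\bigl\{\min\nolimits_j t_j\mid (x_j,t_j)\in A_j\text{ for all }j,\ x\in F\bigr\},\label{tens}\\
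\int_X^{\vee+}\varphi\,d\mu&=\ln\max\bigl\{e^{\varphi(x)}\min\nolimits_j t_j\mid (x_j,t_j)\in A_j\text{ for all }j\bigr\},\label{int}
\end{align}
where $x=(x_1,\dots,x_m)$.
\end{lemma}

\begin{proof}
The pairs $(x,\min_jt_j)$ with all $(x_j,t_j)\in A_j$ form a normalized set $A\in HX$, and \eqref{tens} says that $\mu=\mu_A$. By induction it suffices to check this for $m=2$. Let $0<a\le1$. By \eqref{level}, the set $\{x_1\mid\mu_{A_2}(F_{x_1})\ge a\}$ is the projection to $X_1$ of the compact set $F\cap(X_1\times A_2^a)$. So $\mu_{A_1}$ is at least $a$ on it exactly when $F$ meets $A_1^a\times A_2^a=A^a$, that is, when $\mu_A(F)\ge a$. This proves \eqref{tens}.

Since $\mu=\mu_A$, the integral is the maximum of $s+\ln t$ over all $(x,t)\in A$ and $s\le\varphi(x)$. The best choice of $s$ is $\varphi(x)$, which gives \eqref{int}.
\end{proof}

\section{Equilibrium under uncertainty}

Fix compacta $X_1,\dots,X_n$ of pure strategies and continuous payoff functions $p_i:X=\prod_jX_j\to\R$. A {\it belief} of player $i$ is a capacity $\nu$ on $X_{-i}=\prod_{j\ne i}X_j$. (If $n=1$, read an empty product as a point with its unique capacity, and an empty minimum of weights as $1$.) Under this belief a strategy $z\in X_i$ has the expected payoff
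$$
P_i(z,\nu)=\int_{X_{-i}}^{\vee+}p_i(z,\cdot)\,d\nu ,
$$
and $R_i(\nu)$ denotes the set of points at which $P_i(\cdot,\nu)$ attains its maximum over $X_i$. Beliefs $(\nu_1,\dots,\nu_n)$ form an {\it equilibrium under uncertainty} if for every $i$
$$
\nu_i\Bigl(X_{-i}\setminus\prod_{j\ne i}R_j(\nu_j)\Bigr)=0 .
$$
In other words, every closed set $F\subset X_{-i}$ with $\nu_i(F)>0$ must meet $\prod_{j\ne i}R_j(\nu_j)$.

Put $\HH=HX_1\times\dots\times HX_n$. The following lemma contains the whole fixed point argument.

\begin{lemma}\label{key}
Let $Q_i:X_i\times\HH\to\R$, $i=1,\dots,n$, be arbitrary continuous functions. There is $A=(A_1,\dots,A_n)\in\HH$ such that for every $i$ the set $A_i$ is normalized, and $x$ maximizes $Q_i(\cdot,A)$ over $X_i$ whenever $(x,t)\in A_i$ and $t>0$.
\end{lemma}

\begin{proof}
For each $i$ and $z\in X_i$ let $E_{i,z}$ be the set of all $A\in\HH$ with
$$
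\max_{(x,t)\in A_i}t=1\qquad\text{and}\qquad\max_{(x,t)\in A_i}t\bigl(Q_i(z,A)-Q_i(x,A)\bigr)\le0 .
$$
We need a common point of these sets. They are closed by Lemma~\ref{max} (with $T=\HH$), and $\HH$ is compact. So it suffices, given nonempty finite sets $S_i\subset X_i$, to find a point that lies in $E_{i,z}$ for all $i$ and all $z\in S_i$.

Consider the cube $D=\prod_iI^{S_i}$, whose points are tuples $f=(f_1,\dots,f_n)$ of functions $f_i:S_i\to I$. Let $\Gamma f\in\HH$ be the tuple of their graphs. The map $\Gamma$ is continuous, because each graph consists of finitely many points that depend continuously on $f$. For $x\in S_i$ define
\begin{align*}
c_i(f)&=\max_{z\in S_i}\bigl(f_i(z)+Q_i(z,\Gamma f)\bigr)-1,\\
\hat f_i(x)&=\max\bigl\{0,\ f_i(x)+Q_i(x,\Gamma f)-c_i(f)\bigr\}.
\end{align*}
The choice of $c_i(f)$ gives $\max\hat f_i=1$. Thus $f\mapsto\hat f$ maps $D$ continuously into itself, and by Brouwer's theorem it has a fixed point $f$.

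The equality $f_i=\hat f_i$ shows that $\max f_i=1$, that $Q_i(z,\Gamma f)\le c_i(f)$ for all $z\in S_i$, and that $Q_i(x,\Gamma f)=c_i(f)$ whenever $f_i(x)>0$. Hence $\Gamma f\in E_{i,z}$ for all $i$ and all $z\in S_i$.
\end{proof}

\begin{theorem}[{\cite[Theorem 5]{R}}]\label{main}
For any compacta $X_1,\dots,X_n$ and continuous payoff functions $p_1,\dots,p_n$ there are $\mu_i\in\Delta X_i$ such that the beliefs $\mu_i^*=\bigotimes_{j\ne i}\mu_j$, $i=1,\dots,n$, form an equilibrium under uncertainty.
\end{theorem}

\begin{proof}
For $z\in X_i$ and $A\in\HH$ put
\begin{equation}\label{Q}
Q_i(z,A)=\max\bigl\{e^{p_i(z,y)}\min\nolimits_{j\ne i}t_j\mid (y_j,t_j)\in A_j\text{ for all }j\ne i\bigr\},
\end{equation}
where $y=(y_j)_{j\ne i}$. This function is continuous by Lemma~\ref{max}, applied once for each $j\ne i$. Take $A$ from Lemma~\ref{key} and let $\mu_i=\mu_{A_i}$. By \eqref{int} we have $P_i(z,\mu_i^*)=\ln Q_i(z,A)$. Hence $R_i(\mu_i^*)$ is closed, and it contains $x$ whenever $(x,t)\in A_i$ and $t>0$.

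Let $F\subset X_{-i}$ be closed and $\mu_i^*(F)>0$. By \eqref{tens} there are $y\in F$ and weights $t_j>0$ with $(y_j,t_j)\in A_j$ for all $j\ne i$. So $y$ lies in $F\cap\prod_{j\ne i}R_j(\mu_j^*)$, as required.
\end{proof}

\section{Nash equilibrium in mixed strategies}

Suppose now that the players of the same game choose possibility capacities as their strategies. The payoffs at $\mu=(\mu_1,\dots,\mu_n)\in\prod_j\Delta X_j$ are
$$
r_i(\mu)=\int_X^{\vee+}p_i\,d(\mu_1\otimes\dots\otimes\mu_n).
$$
Let $(\mu;\nu_i)$ denote the profile $\mu$ with $\mu_i$ replaced by $\nu_i$. The profile $\mu$ is a {\it Nash min-equilibrium} if $r_i(\mu;\nu_i)\ge r_i(\mu)$ for all $i$ and all $\nu_i\in\Delta X_i$.

Every $\nu_i\in\Delta X_i$ equals $\mu_B$ for some normalized $B\in HX_i$. Indeed, the set $B=\{(x,t)\in X_i\times I\mid t\le\nu_i(\{x\})\}$ is closed by upper semicontinuity. Since a closed set is the union of its points, we get $\nu_i(F)=\max\{t\mid(x,t)\in B,\ x\in F\}$, and the case $F=X_i$ shows that $B$ is normalized.

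\begin{theorem}[{\cite[Theorem 3]{R}}]\label{nash}
For any compacta $X_1,\dots,X_n$ and continuous payoff functions $p_1,\dots,p_n$, the game $r:\prod_j\Delta X_j\to\R^n$ has a Nash min-equilibrium.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{key} to the functions $-Q_i$, with $Q_i$ given by \eqref{Q}. For the resulting $A$ put $\mu_i=\mu_{A_i}$ and $m_i=\min_{z\in X_i}Q_i(z,A)$. Fix $i$ and a normalized $B\in HX_i$, and let $\nu_i=\mu_B$. By \eqref{int},
$$
e^{r_i(\mu;\nu_i)}=\max\bigl\{e^{p_i(x)}\min\nolimits_jt_j\mid(x_i,t_i)\in B,\ (x_j,t_j)\in A_j\text{ for all }j\ne i\bigr\}.
$$
The set $B$ contains a pair $(z,1)$, so this maximum is at least $Q_i(z,A)\ge m_i$. For $B=A_i$ it is at most $m_i$, because the terms with $t_i=0$ vanish and a term with $t_i>0$ does not exceed $Q_i(x_i,A)=m_i$. Therefore $r_i(\mu;\nu_i)\ge r_i(\mu)$.
\end{proof}

\section{Conclusion}

For games with compact Hausdorff strategy spaces and continuous payoffs, we have derived Theorems 3 and 5 of \cite{R} from a single lemma. Two changes account for the simplification.

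First, the unknowns are closed sets of weighted strategies, and capacities are formed only after these sets have been found. Lemma~\ref{max} then takes the place of the continuity of the tensor product and of the estimates for the integral in \cite[Lemmas 1, 7 and 8]{R}.

Second, the equilibrium requirement is split into closed conditions, one for each pure deviation. Any finite number of them can be met on an ordinary cube. This removes the normal convexity and its separation theorem, the best response multimap, and the abstract theorems of Nash and Kakutani type \cite[Theorems 2 and 4]{R}. Since Lemma~\ref{key} assumes only continuity, the quasiconvexity computation \cite[Lemma 6]{R} is not needed either.

\end{document}
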